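# Reinforcement Learning with Heterogeneous Data and Short Trajectories: The Exact Horizon for Estimation and Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $K$-heterogeneous Markov decision process of Chen, Song and Jordan, individuals belong to the same latent group when they have the same $Q$ function. Their dynamics and behavior policies may all differ. We determine how long the trajectories must be for the $K$ value functions to be learned. With $S$ states, the threshold is exactly $(2K-1)S$ transitions, and exactly $2KS$ if no bound on the number of groups is available. From the first threshold on, a temporal-difference estimator with signed weights converges at rate $(NT)^{-1/2}$ and finds the optimal policy of each group. Its confidence intervals are valid as either the number of trajectories $N$ or their length $T$ diverges. It never assigns a trajectory to a group. In fact, the group shares and the population mean value are in general not identified at any finite horizon. With continuous states, no finite horizon identifies the group values. Order $\log N$ transitions are then necessary for any polynomial rate, and sufficient to recover the groups.

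## 1 Introduction

Data for sequential decision problems often consist of many short trajectories. The sepsis sample analyzed by Chen, Song and Jordan (2022), for example, has 1,000 patients and about 13 decisions per patient. To allow patients to respond differently to treatment, those authors introduced the *$K$-heterogeneous MDP* ($K$-hetero MDP). Its distinctive feature is that groups are defined by their value functions. Each of the $N$ individuals may follow a different MDP (their Assumption 1 and Remark 3).

Their aim was inference on each group's value at rate $(NT)^{-1/2}$ whenever either $N$ or $T$ diverges. Their argument first recovers the groups exactly. For bounded $T$ this cannot be done in general, since the same trajectory can have positive probability in every group. The underlying question is therefore whether the values can be learned when the memberships cannot, and how long the trajectories must be.

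Finite mixture theory does not answer this question, because each group may contain a continuum of Markov chains. All that its members share is a Bellman equation. One would like to multiply the $K$ Bellman errors, since every individual makes one of them vanish. The obstacle is feedback. A temporal-difference error is correlated with the next state, and through it with later errors, in a way that differs among individuals.

Our contributions are as follows.

1. **The exact horizon.** With $S$ states, $(2K-1)S$ transitions identify the $K$ value functions, and one transition fewer does not. Against alternatives with arbitrarily many groups the threshold is $2KS$ (Theorems 1 and 2). Neither threshold depends on the discount factor or the mixing time, or grows with the number of actions.
2. **Inference at that horizon.** For every $T\ge(2K-1)S$ we obtain the rate $(NT)^{-1/2}$, confidence intervals and group-wise optimal policies (Theorems 3 and 4). This holds although the group shares are not identified (Proposition 1).
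3. **Continuous states.** Here the fixed-$T$ goal is unattainable by any method, even for two well-separated groups. The required horizon has order $\log N$ (Theorem 5).

The upper bounds rest on a determinant identity that cancels the feedback exactly. The finite-state lower bound shows that no statistic can cancel it in fewer steps.

### 1.1 Related work

**Heterogeneous RL.** The closest work is Chen, Song and Jordan (2022, 2024); numbered references are to the 2022 version. Inference as either $N$ or $T$ diverges was developed for a homogeneous population by Shi et al. (2022). Miao, Shahbaba and Qu (2025) analyze groups that share a transition kernel and a reward function, and Bian et al. (2025) impose a factor structure. Kausik, Tan and Tewari (2023) and Lee et al. (2025) cluster trajectories when each group is a single MDP or chain. We require no relation between the MDPs in a group beyond their common $Q$ function.

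**Mixture models.** A mixture of $K$ i.i.d. processes is identified from $2K-1$ observations, and from $2K$ against all finite mixtures (Teicher, 1963; Rabani, Schulman and Swamy, 2014; Vandermeulen and Scott, 2019). Our thresholds are these numbers multiplied by $S$. When each component is a single chain, a few periods suffice under rank conditions (Kasahara and Shimotsu, 2009; Gupta, Kumar and Vassilvitskii, 2016). We borrow the idea of multiplying group residuals from algebraic subspace clustering (Vidal, Ma and Sastry, 2005). Signed weights also appear in latent class analysis (Bolck, Croon and Hagenaars, 2004).

**Panel data with feedback.** Unrestricted feedback can destroy identification in short panels (Chamberlain, 2022; Bonhomme, Dano and Graham, 2023). The latter paper leaves Markovian feedback open. Shin (2025) shows that conditional likelihood does not identify the covariate effect in a logit model with such feedback. Our weights give moment conditions free of individual parameters, in the spirit of Bonhomme (2012) and Bonhomme, Dano and Graham (2025). One step of our lower bound is a variant of the completeness of transition counts (see Palma, 2006), and we prove the version needed.

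### 1.2 Notation and organization

We write $[K]=\{1,\dots,K\}$, and $\|\cdot\|$ is the supremum norm. Positive constants $c,C$ may change between lines and never depend on $N$ or $T$. Section 2 defines the model, Section 3 the estimators and Section 4 the results. Section 5 discusses computation and Section 6 concludes. All proofs are in the appendices.

## 2 Statistical Framework

### 2.1 Markov decision process

The action set is $\mathcal A=[M]$. Until Section 4.4, the state space $\mathcal X$ has $S\ge2$ elements. A trajectory of length $T$ is $(X_0,A_0,R_0,\dots,X_{T-1},A_{T-1},R_{T-1},X_T)$.

An individual's *type* $\omega$ consists of an initial law $\nu_\omega$, a behavior policy $b_\omega(a\mid x)$ and a kernel $\mu_\omega(\cdot\mid x,a)$. Given the past, $A_t$ has law $b_\omega(\cdot\mid X_t)$, and then $(R_t,X_{t+1})$ has law $\mu_\omega(\cdot\mid X_t,A_t)$. Let $P_\omega$ be the resulting transition matrix of the states. Types are unknown, and trajectories are independent given the types.

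**Assumption 1.** Rewards lie in $[-1,1]$. For every type, all entries of $\nu_\omega$, $b_\omega$ and $P_\omega$ are positive.

Fix $\gamma\in[0,1)$. For $q:\mathcal X\times\mathcal A\to\mathbb R$, put
$$V_q(x)=\sum_a\pi(a\mid x)q(x,a)\qquad\text{or}\qquad V_q(x)=\max_a q(x,a).$$
The first choice is the *evaluation* problem for a target policy $\pi$, and the second is the *control* problem. Statements cover both unless we say otherwise. The temporal-difference error is
$$\delta_t(q)=R_t+\gamma V_q(X_{t+1})-q(X_t,A_t).$$
The function $Q_\omega$ is the unique solution of $\mathbb E_\omega[\delta_t(q)\mid X_t,A_t]=0$. It is the infinite-horizon discounted $Q$ function of $\pi$, or the optimal $Q$ function. It lies in $\mathbb B=\{q:\|q\|\le(1-\gamma)^{-1}\}$.

### 2.2 Heterogeneous MDP and the Bellman residual

**Definition 1.** A *population* is a probability distribution over types. It is *$K$-hetero* if $Q_\omega$ takes exactly $K$ distinct values $Q^{(1)},\dots,Q^{(K)}$, each with positive probability. These functions form its *value set*. Two populations are *$T$-equivalent* if they give the same law to a trajectory of length $T$.

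No number of sampled trajectories can distinguish $T$-equivalent populations.

For $u=(x,a)$, define the Bellman residual
$$D_\omega(u;q)=\mathbb E_\omega[\mathbf 1\{A_t=a\}\,\delta_t(q)\mid X_t=x].$$
Its size varies within a group. At a suitable $u$, however, its sign does not.

**Lemma 1.** For all $u$, $|D_\omega(u;q)|\le2\|Q_\omega-q\|$. If $u=(x,a)$ maximizes $|Q_\omega-q|$, then $D_\omega(u;q)$ has the sign of $(Q_\omega-q)(u)$, and
$$|D_\omega(u;q)|\ge(1-\gamma)\,b_\omega(a\mid x)\,\|Q_\omega-q\|.$$

## 3 Estimation

### 3.1 Signed weights

For $u=(x,a)$, let $B_{u,q}$ be the matrix $I-P_\omega$ with row $x$ replaced by
$$y\mapsto\mathbb E_\omega[\mathbf 1\{A_0=a,\ X_1=y\}\,\delta_0(q)\mid X_0=x].$$
Row $x$ sums to $D_\omega(u;q)$, and every other row sums to zero. Adding all other columns to column $x$ gives
$$\det B_{u,q}=\tau_\omega(x)\,D_\omega(u;q),\tag{1}$$
where $\tau_\omega(x)$ is the determinant of $I-P_\omega$ with row and column $x$ deleted.

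Expand $\det B_{u,q}$ over permutations, and multiply out each factor $1-P_\omega(y,y)$. Up to sign, every term is a product over the edges of some vertex-disjoint directed cycles, with loops allowed. There are at most $S$ edges. We call the edge leaving $x$ *marked* by $(u,q)$.

Given pairs $(u_j,q_j)$ with $u_j=(x_j,a_j)$, $j=1,\dots,m-1$, construct weights as follows.

1. Choose a path that visits every state exactly once, and choose one term from each $\det B_{u_j,q_j}$.
2. Insert each chosen cycle into the path at the cycle's smallest state, in order of $j$. This gives a walk $y_0,\dots,y_t$ with the endpoints of the path and with $t\le mS-1$.
3. Multiply $\mathbf 1\{X_0=y_0,\dots,X_t=y_t\}$ by the signs of the chosen terms. For each step $s$ marked by $(u_j,q_j)$, multiply also by $\mathbf 1\{A_s=a_j\}\delta_s(q_j)$.
4. Let $W_t$ be the sum of these statistics over all choices whose walk has length $t$.

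For example, take $S=m=2$ and $x_1=1$, and write $\Rightarrow$ for the marked step. The path $2\to1$ gives the walks $2\to1\Rightarrow1$ and $2\to1\Rightarrow2\to1$ with sign $+$, and $2\to2\to1\Rightarrow1$ with sign $-$.

The weight $W_t$ depends only on the history up to $X_t$ and does not involve $\omega$. It is a polynomial of degree at most $m-1$ in $(q_j,V_{q_j})_j$, with bounded coefficients. Given one more pair $(u_m,q_m)$, define
$$G(\mathbf u,\mathbf q)=\sum_{t=0}^{mS-1}W_t\,\mathbf 1\{(X_t,A_t)=u_m\}\,\delta_t(q_m).$$
This statistic uses $mS$ transitions. Let $H_\omega(z,x)$ be the probability, given $X_0=z$, that $X_0,\dots,X_{S-1}$ are distinct and $X_{S-1}=x$.

**Lemma 2.** For every type and all states $z,x$,
$$\sum_t\mathbb E_\omega[W_t\mathbf 1\{X_t=x\}\mid X_0=z]=H_\omega(z,x)\prod_{j<m}\tau_\omega(x_j)D_\omega(u_j;q_j),\tag{2}$$
$$\mathbb E_\omega[G(\mathbf u,\mathbf q)\mid X_0=z]=H_\omega(z,x_m)\prod_{j<m}\tau_\omega(x_j)\prod_{j\le m}D_\omega(u_j;q_j).\tag{3}$$
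If all entries of $P_\omega$ are at least $\varepsilon$, then $\tau_\omega(x)\ge\varepsilon^{S-1}$, and $H_\omega(z,x)\ge\varepsilon^{S-1}$ for $z\ne x$.

Thus any product of $m$ Bellman residuals has an unbiased estimator, up to an unknown positive factor.

### 3.2 Policy evaluation without clustering

Let $Z_t$ be the indicator vector of $(X_t,A_t)$, and let $U_t(x,a)=\mathbf 1\{X_t=x\}\pi(a\mid x)$. For a reference distribution $\mathcal R$, put $v(x,a)=\mathcal R(x)\pi(a\mid x)$. The integrated value of group $k$ is $v^\top Q^{(k)}$.

**Algorithm 1.** Set $m=2K-1$ and $L=mS$, and suppose $T\ge L$.

1. Cut each trajectory into $\lfloor T/L\rfloor$ consecutive blocks of $L$ transitions. Let $n=N\lfloor T/L\rfloor$. A bar denotes an average over all $n$ blocks.
2. Compute a pilot estimator
$$(\check q_1,\dots,\check q_K)\in\mathop{\arg\min}_{q_1,\dots,q_K\in\mathbb B}\ \max_{\mathbf u;\ q_{K+1},\dots,q_m\in\mathbb B}|\bar G(\mathbf u,\mathbf q)|.$$
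3. For each $k$, form $W_t$ from the list containing $(u_l,\check q_l)$ twice for every $l\neq k$. Sum over all $(u_l)_{l\ne k}$, and call the result $W_t^{(k)}$.
4. In each block put $\xi(q)=\sum_tW_t^{(k)}Z_t\delta_t(q)$. Let $\hat Q^{(k)}$ solve the linear system $\bar\xi(q)=0$.
5. Compute
$$\hat\Sigma=\overline{\textstyle\sum_tW_t^{(k)}Z_t(Z_t-\gamma U_{t+1})^\top},\qquad \hat\sigma_k^2=\overline{\{v^\top\hat\Sigma^{-1}\xi(\hat Q^{(k)})\}^2}.$$

Step 4 is a weighted form of least-squares temporal-difference learning (Bradtke and Barto, 1996). Its weights remove the other groups in expectation. Because each pair appears twice, the pilot error has only a second-order effect.

### 3.3 Policy learning

For control, use $V_q=\max_aq(\cdot,a)$ in Steps 2 and 3. Let $\hat\pi_k$ be greedy for $\check q_k$, and carry out Steps 4 and 5 with $\pi=\hat\pi_k$.

## 4 Theory

### 4.1 The exact horizon

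All populations in this subsection satisfy Assumption 1.

**Theorem 1 (Sufficiency).**

(i) If $T\ge(2K-1)S$, two $T$-equivalent populations with at most $K$ groups each have the same value set.

(ii) If $T\ge2KS$, every population that is $T$-equivalent to a $K$-hetero population is $K$-hetero with the same value set.

**Theorem 2 (Necessity).** Let $M\ge2$. Consider control, or evaluation of any policy that is deterministic or does not depend on the state. If $\gamma=0$, any $M$ and any policy are allowed.

(i) If $K\ge2$ and $T<(2K-1)S$, there are two $T$-equivalent $K$-hetero populations with disjoint value sets.

(ii) If $K\ge1$ and $T<2KS$, some $K$-hetero population is $T$-equivalent to a $(K+1)$-hetero population.

(iii) Let $K\ge2$ and $T<KS$. There is a function $Q_0$ with $\|Q_0\|=1$ such that the following holds for any $0<\theta_1<\dots<\theta_K<1/2$. Some population with value set $\{\theta_kQ_0\}$ is, for every $\theta'$ near $\theta$, $T$-equivalent to one with value set $\{\theta_k'Q_0\}$.

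In each case, every $\nu_\omega$ and every row of every $P_\omega$ can be taken arbitrarily close to uniform.

The factor $S$ is therefore present even when each individual's states are nearly independent. Part (iii) shows that order $KS$ is needed however well the groups are separated. Part (ii) with $K=1$ shows that fewer than $2S$ transitions may fail to reveal whether there is any heterogeneity at all.

Theorem 1 does not extend to the group shares.

**Proposition 1.** Let $\gamma>0$. Take two types with the same $\nu$ and $b$ whose kernels have support $\{-1,1\}\times\mathcal X$. Suppose their $Q$ functions $Q^{(1)},Q^{(2)}$ are such that $V_{Q^{(1)}}-V_{Q^{(2)}}$ is not constant. Then for every $T$ there are $T$-equivalent populations with value set $\{Q^{(1)},Q^{(2)}\}$ and different group shares.

In particular, the population mean of $Q_\omega$ is not identified at any finite horizon, although the group values are.

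### 4.2 Properties of the estimator

We now treat the $N$ types as fixed. They may change with $N$ and $T$, and random sampling is covered by conditioning.

**Assumption 2.** Rewards lie in $[-1,1]$, and there are $K$ groups. For a fixed $\varepsilon>0$, all entries of $\nu_\omega,b_\omega,P_\omega$ are at least $\varepsilon$, each group has at least $\varepsilon N$ members, and $\|Q^{(k)}-Q^{(l)}\|\ge\varepsilon$ for $k\neq l$.

**Theorem 3.** Suppose Assumption 2 holds and $T\ge(2K-1)S$. After relabeling, the following hold with constants depending only on $K,S,M,\gamma,\varepsilon$.

(i) For every $\alpha\in(0,1)$, with probability at least $1-\alpha$,
$$\max_k\|\check q_k-Q^{(k)}\|\le C\sqrt{\frac{\log(2/\alpha)}{NT}}.$$

(ii) In the evaluation problem, suppose also that $\mathbb E_\omega[\delta_t(Q_\omega)^2\mid X_t,A_t]\ge\varepsilon$. As $NT\to\infty$,
$$\sqrt n\;\hat\sigma_k^{-1}\,v^\top(\hat Q^{(k)}-Q^{(k)})\ \xrightarrow{\ d\ }\ \mathcal N(0,1),$$
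and $c\le\hat\sigma_k\le C$ with probability tending to one.

The resulting intervals have length of order $(NT)^{-1/2}$, as they would if the groups were known. No relation between $N$ and $T$ is required.

### 4.3 Optimal policy

**Theorem 4.** In the control problem, suppose Assumption 2 holds and $T\ge(2K-1)S$.

(i) With probability at least $1-\alpha$, for every $k$, every member of group $k$ and every initial state, the value of $\hat\pi_k$ is within $C\sqrt{\log(2/\alpha)/(NT)}$ of optimal.

(ii) Suppose each $Q^{(k)}(x,\cdot)$ has a unique maximizer with margin at least $\varepsilon$. Then all $\hat\pi_k$ are optimal with probability at least $1-2e^{-cNT}$. Under its variance condition, Theorem 3(ii) holds for the optimal values.

### 4.4 Continuous states

Let $\mathcal X=[0,1]$, with any $M$, $\gamma$ and $\pi$.

**Assumption 3.** Rewards lie in $[-1,1]$. All state transition densities and action probabilities are at least $\varepsilon$. Each $Q^{(k)}(\cdot,a)$ is Lipschitz with constant $1/\varepsilon$, and $\|Q^{(k)}-Q^{(l)}\|\ge\varepsilon$ for $k\ne l$.

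**Theorem 5.**

(i) Under Assumption 3, the groups can be recovered exactly with probability at least $1-CNe^{-cT}$.

(ii) There is a fixed $C^\infty$ function $V_0$ with $\|V_0\|=1$ for which the following holds. For every $T\ge1$, there are $\eta\in[e^{-CT},1/8]$ and two $T$-equivalent populations with value sets
$$\{0,\ V_0/2\}\qquad\text{and}\qquad\{\eta V_0,\ V_0/2\}.$$
They satisfy Assumption 3 with $\varepsilon$ independent of $T$. Initial states are uniform, group shares lie in $[1/3,2/3]$, and stationary densities lie in $[1/2,C]$.

(iii) Fix an integer $\kappa$. Part (ii) holds with $\eta\ge e^{-C_\kappa T\log(T+1)}$ and with transition densities $p$ such that $p-1$ and its derivatives up to order $\kappa$ are bounded by $1/2$.

For any $N$, every estimator of the value set errs by at least $\eta/2$ with probability at least $1/2$ under one of the two populations. A uniform rate $N^{-c}$ therefore requires $T\gtrsim\log N$. Conversely, $T\ge C\log N$ reduces the problem to that of known groups.

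With uniformly smooth kernels, as in Chen, Song and Jordan (2022), part (iii) gives the necessary condition $T\gtrsim\log N/\log\log N$. Under Definition 1, no estimator can thus deliver the fixed-$T$ case of their Theorem 3.

## 5 Computation

The averages in Steps 2 to 4 of Algorithm 1 are polynomials in the candidates $(q,V_q)$. Their coefficients can be accumulated in one pass over the data. The pilot problem then has size independent of $N$ and $T$, and solving it to accuracy $n^{-1/2}$ is enough. Step 4 is a linear system of dimension $SM$.

Each family of weights sums over at most $S!\,(2^SS!)^{2K-2}$ walks. Our constants also deteriorate rapidly with $K$ and $S$. The algorithm attains the optimal horizon and rate, but we do not claim that it is efficient or practical for large state spaces.

## 6 Summary

When groups are defined by their values alone, learning those values takes exactly $(2K-1)S$ transitions per individual. That horizon also supports confidence intervals and policy learning without any knowledge of the memberships. With continuous states, the horizon must grow with $N$.

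Three questions remain open. Under smooth kernels, our necessary and sufficient horizons differ by a factor $\log\log N$. For $\gamma>0$, Theorem 2 does not cover every randomized, state-dependent target policy. Finally, we have not determined the efficiency bound at fixed $T$.

## Appendix A. Proofs: Sufficiency

**Proof of Lemma 1.** Subtracting the Bellman equation for $Q_\omega$ gives
$$D_\omega(u;q)=b_\omega(a\mid x)\Big\{(Q_\omega-q)(u)-\gamma\,\mathbb E_\omega[(V_{Q_\omega}-V_q)(X_1)\mid (X_0,A_0)=u]\Big\}.$$
Both claims follow from $\|V_{Q_\omega}-V_q\|\le\|Q_\omega-q\|$. ∎

**Proof of Lemma 2.** By the Markov property, the conditional mean of the statistic attached to a walk from $z$ is its sign times the product of its edge weights. An unmarked edge has weight $P_\omega(y,y')$, and a marked edge has the corresponding entry of $B_{u_j,q_j}$.

This product does not depend on the order of the edges. It therefore equals the probability of the chosen path times the chosen determinant terms. Summing over all choices with endpoints $z,x$ and using (1) gives (2). Conditioning on the history up to $X_t$ gives (3).

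The matrix $P_\omega$ with row and column $x$ deleted has row sums at most $1-\varepsilon$. Its eigenvalues $\lambda_i$ are real or come in conjugate pairs, and $|\lambda_i|\le1-\varepsilon$. Hence $\tau_\omega(x)=\prod_i(1-\lambda_i)\ge\varepsilon^{S-1}$. A single path gives the bound on $H_\omega$. ∎

**Proof of Theorem 1.** (i) Suppose $Q$ belongs to the first value set but not the second. List the other elements of their union as $q_1,\dots,q_m$, so that $1\le m\le2K-1$. Let $u_j$ maximize $|Q-q_j|$.

By (3), $\mathbb E_\omega G(\mathbf u,\mathbf q)=0$ whenever $Q_\omega$ is one of the $q_j$. If $Q_\omega=Q$, Lemma 1 shows that this mean is nonzero with the sign of $\prod_j(Q-q_j)(u_j)$. That sign is the same for all such types. Thus $G$ has nonzero mean in the first population and zero mean in the second. It uses $mS\le T$ transitions, a contradiction.

(ii) Take $m=2K$ and list each pair $(u_k,Q^{(k)})$ twice. Then $\mathbb E_\omega G$ is a positive multiple of $\prod_kD_\omega(u_k;Q^{(k)})^2$. Its average is zero in the first population, hence also in the second.

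For almost every type in the second population, the product therefore vanishes for all $u_1,\dots,u_K$. This forces $D_\omega(\cdot\,;Q^{(k)})\equiv0$ for some $k$, that is, $Q_\omega=Q^{(k)}$. Now apply (i). ∎

## Appendix B. Proofs: Necessity

### B.1 A family of types

Label the states $0,\dots,S-1$. Call $0$ the *hub* and the others *leaves*. For each leaf $y$ choose an action $a_y$ such that $\pi(a_y\mid y)=\bar\pi$ does not depend on $y$. For control, choose any $a_y$ and put $\bar\pi=1$.

Let $P$ be a positive stochastic matrix, and let $|\beta_y|<P(0,y)$ for all states $y$. Generate a trajectory as follows.

- At the hub, draw the action uniformly. Independently, draw $(R,X')=(r,y)$ with probability $\{P(0,y)+r\beta_y\}/2$, for $r=\pm1$.
- At a leaf $y$, draw $X'\sim P(y,\cdot)$ and give reward zero. The action is $a_y$ if $X'=0$, and is otherwise uniform over the remaining actions.

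Conditioning on the action expresses this as an MDP with a positive behavior policy. Put
$$\varrho=\frac{\gamma\bar\pi}{1-\gamma(1-\bar\pi)},\qquad \phi=1-\gamma\{\varrho+(1-\varrho)P(0,0)\}\in(0,1],\qquad \ell=\sum_{y=0}^{S-1}\beta_y .$$
Define $Q_0(0,a)=1$, $Q_0(y,a_y)=\gamma$, and $Q_0(y,a)=\gamma\varrho$ otherwise. Then $V_{Q_0}$ equals $1$ at the hub and $\varrho$ at the leaves. Substitution in the Bellman equation gives
$$Q_\omega=\theta Q_0\quad\text{whenever }\ell=\theta\phi\text{ and }\theta\ge0.\tag{4}$$
If $\gamma=0$, we may instead draw every action uniformly, and (4) holds for any $M$ and $\pi$.

The mean of any statistic of the trajectory is $F=\sum_z\nu(z)F_z$. Here $F_z$ is a linear combination of *walk monomials*. Such a monomial is a product along a walk of length $T$ from $z$. A step $y\to y'$ contributes $P(y,y')$, except that a step from the hub may contribute $\beta_{y'}$ instead.

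After substituting $P(y,y)=1-\sum_{y'\ne y}P(y,y')$, we regard $F_z$ as a polynomial of degree at most $T$ in $\beta$ and the off-diagonal entries of $P$.

### B.2 The degree bound

**Lemma 3.** Let $m\ge2$ and $\theta_1,\dots,\theta_m\in\mathbb R$, not necessarily distinct. If $F_z\ne0$ is divisible by $\Pi=\prod_{j=1}^m(\ell-\theta_j\phi)$, then $T\ge mS$.

*Proof.* Write $F_z$ as a combination of distinct walk monomials with nonzero coefficients, treating diagonal entries as separate symbols. Call an edge *outer* if it joins two different leaves. Choose a monomial with the fewest outer edges, and let $E$ be its multiset of outer edges.

Now substitute for the diagonal entries, and view $F_z$ as a polynomial in the outer variables. Let $F_E$ be the coefficient of the monomial indexed by $E$. By minimality, only walks whose outer multiset is exactly $E$ contribute. With $p_y=P(0,y)$ and $e_y=P(y,0)$, their loops contribute $1-e_y$ at a leaf and $1-\sum_yp_y$ at the hub. Since $\Pi$ has no outer variables,
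$$F_E=\Pi\,\Gamma,\qquad \deg F_E\le T-|E|,$$
for a polynomial $\Gamma$ in $(p,e,\beta)$.

For a leaf $y$, let $\mathrm{in}(y)$ and $\mathrm{out}(y)$ count the edges of $E$ entering and leaving $y$. Put $d_y=\mathrm{in}(y)-\mathrm{out}(y)+\mathbf 1\{y=z\}$, so that $\sum_yd_y=\mathbf 1\{z\ne0\}$. Consider a contributing walk that ends at $w$. If it uses the edges $p_y,\beta_y,e_y$ respectively $n_y,k_y,o_y$ times, then counting arrivals and departures gives
$$o_y=n_y+k_y+d_y-\mathbf 1\{w=y\}.\tag{5}$$

*Step 1: $F_E\neq0$.* Call a matrix an *arrowhead* if its outer entries vanish. Fix an exponent vector $k$ of $\beta$ that occurs in a contributing walk. The coefficient of $\beta^k$ in $F_E$ is $\sum_wg_w(P^\circ)$, where $P^\circ$ is the general arrowhead with unit row sums and $g_w$ collects the walks ending at $w$. The $g_w$ are homogeneous polynomials of a common degree $d$ in the entries of an unrestricted arrowhead, and they are not all zero. Suppose the sum vanishes for every $P^\circ$.

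Take an invertible arrowhead $A$ with all $A_{0y},A_{y0}>0$ and distinct leaf entries $A_{yy}$. The function
$$\lambda\mapsto\lambda-A_{00}-\sum_{y\ne0}\frac{A_{0y}A_{y0}}{\lambda-A_{yy}}$$
increases from $-\infty$ to $\infty$ on each of $S$ intervals. So $A$ has $S$ distinct real eigenvalues $\lambda$, with eigenvectors $h_0=1$, $h_y=A_{y0}/(\lambda-A_{yy})\ne0$.

For each eigenvalue, $P^\circ_{yy'}=A_{yy'}h_{y'}/(\lambda h_y)$ is an arrowhead with unit row sums. By (5),
$$0=\sum_wg_w(P^\circ)=\lambda^{-d}\prod_{y\ne0}h_y^{-k_y-d_y}\sum_wg_w(A)h_w .$$
The eigenvectors form a basis, so every $g_w(A)=0$. This holds on an open set of arrowheads, a contradiction. Hence $\Gamma\ne0$.

*Step 2: every monomial of $\Gamma$ has degree at least $m-1+d_y$ in $e_y$.* Give $e_y$ weight $1$, $\beta_y$ weight $-1$, and all other variables weight $0$. The least weight of a monomial in a polynomial is additive under products. It is at least $d_y-1$ for $F_E$, by (5), and it equals $-m$ for $\Pi$. So it is at least $m-1+d_y$ for $\Gamma$.

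*Step 3: if $y\ne z$ is a leaf with $\mathrm{in}(y)=0$, every monomial of $\Gamma$ contains $p_y$ or $\beta_y$.* Set $p_y=\beta_y=0$. Only walks that never visit $y$ survive in $F_E$. If $\mathrm{out}(y)>0$, there are none. Otherwise $d_y=0$, and the restriction of $F_E$ is free of $e_y$, yet divisible by $e_y$ by Step 2 and $m\ge2$. In both cases the restriction of $F_E$ is zero. The restriction of $\Pi$ is nonzero, since it contains $\beta_0^m$. So the restriction of $\Gamma$ is zero.

*Step 4: counting.* Step 3 applies to at least $S-1-\mathbf 1\{z\ne0\}-|E|$ leaves. Steps 2 and 3 concern different variables, so
$$\deg\Gamma\ge\big[(m-1)(S-1)+\mathbf 1\{z\neq0\}\big]+\big[S-1-\mathbf 1\{z\ne0\}-|E|\big]=m(S-1)-|E|.$$
Therefore $T-|E|\ge m+\deg\Gamma\ge mS-|E|$. ∎

### B.3 Proof of Theorem 2

Write $\beta=\theta\phi P(0,\cdot)+\tilde\beta$ with $\sum_y\tilde\beta_y=0$, so that $\ell=\theta\phi$. Let $o=(\nu,P,\tilde\beta)$ range over a small open set $\mathcal O$ around uniform $\nu$, uniform $P$ and $\tilde\beta=0$. Then all $|\theta|\le1/2$ are feasible. Let $\Lambda(\theta,o)$ be the law of the trajectory. The sample space is finite, so the means $F(\theta,o)$ of statistics form a finite-dimensional space of polynomials.

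*Parts (i) and (ii).* Let $m\ge2$ and $T<mS$. For small $s>0$, let $\mathcal C_{\rm odd}$ and $\mathcal C_{\rm even}$ be the convex hulls of the laws $\Lambda(js,o)$, $o\in\mathcal O$, over odd and even $j\in[m+1]$ respectively. We claim that their relative interiors meet for all sufficiently small $s$.

Suppose not. Convex sets with disjoint relative interiors can be separated by a hyperplane that does not contain both (Rockafellar, 1970, Theorem 11.3). Along a sequence $s\to0$ we then have nonzero means $F^s$ with
$$(-1)^jF^s(js,o)\ge0\qquad(j\in[m+1],\ o\in\mathcal O).$$
Normalize them and pass to a limit $F\neq0$.

For $0\le r\le m-1$, the $r$th divided differences of $F^s(\cdot,o)$ at $s,\dots,(r+1)s$ and at $2s,\dots,(r+2)s$ have opposite weak signs. Both converge to $\partial_\theta^rF(0,o)/r!$, which is therefore zero. So $F$ vanishes to order $m$ on an open part of the hyperplane $\ell=0$. As $\nu$ ranges over an open subset of the simplex, $\ell^m$ divides each $F_z$. Lemma 3 gives $F=0$, a contradiction.

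A relative interior point of a convex hull can be written as a convex combination that gives positive weight to any prescribed finite set of generators. By (4), we obtain $T$-equivalent populations whose value sets are exactly $\{jsQ_0:j\text{ odd}\}$ and $\{jsQ_0:j\text{ even}\}$. Take $m=2K-1$ for (i) and $m=2K$ for (ii).

*Part (iii).* If a mean $F$ vanishes at every $(\theta_k,o)$, then $\prod_k(\ell-\theta_k\phi)$ divides each $F_z$, and Lemma 3 gives $F=0$. So finitely many laws $\Lambda(\theta_k,o)$, with every $k$ represented, span the linear hull of the whole family. Consider their average. After a small change in the $\theta_k$, the perturbed laws still span that hull. They represent the same average with nearby weights, which are therefore positive, and which sum to one. ∎

### B.4 Proof of Proposition 1

The functions $1$, $r+\gamma V_{Q^{(1)}}(y)$ and $r+\gamma V_{Q^{(2)}}(y)$ are linearly independent on $\{-1,1\}\times\mathcal X$. Hence some signed kernel $\mu_*$ of total mass one satisfies the Bellman equations of both $Q^{(1)}$ and $Q^{(2)}$.

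Let $\mu_1,\mu_2$ be the given kernels. For small $t\ge0$, $(1-t)\mu_k+t\mu_*$ is a positive kernel with $Q$ function $Q^{(k)}$. Its trajectory probabilities are polynomials in $t$. Lagrange interpolation expresses their values at $t=1$ as $\sum_jc_{kj}\Lambda_{kj}$, where the $\Lambda_{kj}$ are laws from group $k$ and $\sum_jc_{kj}=1$. Thus
$$\sum_jc_{1j}\Lambda_{1j}=\sum_jc_{2j}\Lambda_{2j}.$$
Move the negative terms across, and add one law from each group to both sides. The two sides have equal total mass, but their masses on group 1 differ by one. Normalizing completes the proof. ∎

## Appendix C. Proofs: Estimation and Optimal Policy

Number the blocks $j=1,\dots,n$, by individual and then by time. If $f_j$ is a function of block $j$ with $|f_j|\le1$, then
$$\Pr\Big(\Big|n^{-1}\sum_j(f_j-\mathbb Ef_j)\Big|>t\Big)\le2e^{-cnt^2}.\tag{6}$$
Indeed, since $P_\omega\ge\varepsilon$, revealing one block changes the conditional mean of a block $r$ places later by at most $2(1-\varepsilon)^{r-1}$. The Doob martingale of $\sum_jf_j$ thus has bounded increments, and Azuma's inequality applies.

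Each block starts at any given state with probability at least $\varepsilon$. So the mean of $H_\omega(X_0,x)$ in every block is at least $\varepsilon^S$. Also $n\ge NT/(2L)$.

**Proof of Theorem 3(i).** Let $e=\sup|\bar G-\mathbb E\bar G|$, over all $\mathbf u$ and $\mathbf q\in\mathbb B^m$. Applying (6) to the finitely many polynomial coefficients gives $e\le C\sqrt{\log(2/\alpha)/n}$ with probability at least $1-\alpha$.

When $q_k=Q^{(k)}$ for all $k\le K$, (3) gives $\mathbb E\bar G=0$. Hence the pilot objective has minimum at most $e$, and
$$|\mathbb E\bar G(\mathbf u,\mathbf q)|\le2e\quad\text{at }(q_1,\dots,q_K)=(\check q_1,\dots,\check q_K),$$
for all $\mathbf u$ and $q_{K+1},\dots,q_m\in\mathbb B$.

Fix $k$. Take $q_{K+1},\dots,q_m$ to be the $Q^{(l)}$ with $l\ne k$, and let $u_j$ maximize $|Q^{(k)}-q_j|$. Only group $k$ contributes to $\mathbb E\bar G$, and its contributions have a common sign. Lemmas 1 and 2 and Assumption 2 give
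$$\prod_{j=1}^K\|\check q_j-Q^{(k)}\|\le Ce.\tag{7}$$
If $e$ is below a small constant, each $Q^{(k)}$ is within $\varepsilon/3$ of some $\check q_j$. By separation this matching is a bijection, and the other factors in (7) are at least $2\varepsilon/3$. The matched error is thus at most $Ce$. For larger $e$, the same bound holds because $\mathbb B$ is bounded. ∎

**Proof of Theorem 3(ii).** Fix $k$, and let $\mathbf Q=(Q^{(1)},\dots,Q^{(K)})$. If the weights are built from $\mathbf q=(q_1,\dots,q_K)$, then (2) gives
$$\sum_t\mathbb E_\omega[W^{(k)}_t\mathbf 1\{X_t=x\}\mid X_0=z]=H_\omega(z,x)\Psi_\omega(\mathbf q),\tag{8}$$
$$\Psi_\omega(\mathbf q)=\prod_{l\ne k}\ \sum_{u'=(x',a')}\tau_\omega(x')^2D_\omega(u';q_l)^2 .$$
By Lemma 1, $\Psi_\omega(\mathbf Q)\ge c$ in group $k$, while $\Psi_\omega(\mathbf q)\le C\|q_l-Q^{(l)}\|^2$ in group $l\ne k$.

*Step 1: the pilot error is negligible.* Let $\xi_j(\mathbf q)$ be the score $\xi(Q^{(k)})$ of block $j$ with weights built from $\mathbf q$. Given the starting state $z$, its coordinate $u=(x,a)$ has mean
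$$H_\omega(z,x)\,\Psi_\omega(\mathbf q)\,D_\omega(u;Q^{(k)}).$$
So the $\xi_j(\mathbf Q)$ are bounded martingale differences, and $\|\mathbb E\bar\xi(\mathbf q)\|\le C\|\mathbf q-\mathbf Q\|^2$. By (6), the polynomial $\bar\xi-\mathbb E\bar\xi$ has coefficients of order $O_p(n^{-1/2})$. With part (i), this yields
$$\bar\xi(\check{\mathbf q})=\bar\xi(\mathbf Q)+O_p(n^{-1}).$$

*Step 2: the design matrix.* Let $\Sigma$ be the mean of $\hat\Sigma$ when the weights are built from $\mathbf Q$. By (8),
$$(\Sigma q)(u)=n^{-1}\sum_{j\text{ in group }k}w_j(u)\big\{q(u)-\gamma\,\mathbb E_{\omega_j}[V_q(X_1)\mid (X_0,A_0)=u]\big\},$$
where $\omega_j$ is the type in block $j$ and $c\le w_j(u)\le C$. Taking $u$ to maximize $|q|$ shows that $\|\Sigma q\|\ge c\|q\|$. By (6) and part (i), $\hat\Sigma-\Sigma=o_p(1)$. Hence
$$\sqrt n\,v^\top(\hat Q^{(k)}-Q^{(k)})=n^{-1/2}\sum_jg^\top\xi_j(\mathbf Q)+o_p(1),$$
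where $g=\Sigma^{-\top}v$ satisfies $c\le\|g\|\le C$.

*Step 3: the variance.* In a block from group $k$, the summands of $\xi_j(\mathbf Q)$ at different times are orthogonal. The variance condition, the Cauchy–Schwarz inequality and (8) give
$$\mathbb E\{g^\top\xi_j(\mathbf Q)\}^2\ge\frac{\varepsilon^2}{L}\sum_{x,a}g(x,a)^2\Big(\sum_t\mathbb E\,W_t^{(k)}\mathbf 1\{X_t=x\}\Big)^2\ge c.$$
Thus $\sigma^2=n^{-1}\sum_j\mathbb E\{g^\top\xi_j(\mathbf Q)\}^2$ lies in $[c,C]$.

The martingale differences $g^\top\xi_j(\mathbf Q)/(\sigma\sqrt n)$ are bounded by $C/\sqrt n$. By (6), their squares sum to $1+o_p(1)$. These two facts imply that their sum converges to $\mathcal N(0,1)$ (McLeish, 1974, Theorem 2.3). Finally, (6) and the consistency of $\check{\mathbf q}$, $\hat Q^{(k)}$ and $\hat\Sigma$ give $\hat\sigma_k^2-\sigma^2=o_p(1)$. ∎

**Proof of Theorem 4.** A greedy action for $\check q_k$ falls short of $\max_aQ^{(k)}(x,a)$ by at most $2\|\check q_k-Q^{(k)}\|$. Summing these discounted losses in any member's MDP bounds the loss in value by $2\|\check q_k-Q^{(k)}\|/(1-\gamma)$. Part (i) follows from Theorem 3(i).

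Under the margin condition, all $\hat\pi_k$ are optimal once the pilot error is at most $\varepsilon/3$. This has probability at least $1-2e^{-cNT}$. On that event, Steps 4 and 5 evaluate a nonrandom policy whose $Q$ function in group $k$ is $Q^{(k)}$. The bounds on $\Psi_\omega$ hold for the control residuals too, so the proof of Theorem 3(ii) applies. ∎

## Appendix D. Proofs: Continuous States

### D.1 Proof of Theorem 5(i)

This is a standard concentration argument. Put $\Delta=(1-\gamma)\varepsilon/10$. Partition $[0,1]$ into a fixed number of equal cells on which every $Q^{(k)}(\cdot,a)$ varies by at most $\Delta$.

Fix an individual. By Azuma's inequality, with probability at least $1-Ce^{-cT}$, every cell–action pair is visited at least $cT$ times, and the average of $\delta_t(Q_\omega)$ over its visits is at most $\Delta$ in absolute value.

Map $q$ to the function whose value on each cell–action pair is the average of $R_t+\gamma V_q(X_{t+1})$ over the visits to that pair. This map is a $\gamma$-contraction, and it moves $Q_\omega$ by at most $2\Delta$. Its fixed point is therefore within $\varepsilon/5$ of $Q_\omega$. Group together individuals whose fixed points are within $\varepsilon/2$, and take a union bound. ∎

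### D.2 Proof of Theorem 5(ii) and (iii)

*Step 1: a family of types.* Fix a smooth $V_0$ with $\|V_0\|=1$, $\int V_0=0$ and $V_0=0$ on $[0,1/2]$. Put $J=T+1$, and cut $[0,1/2]$ into equal intervals $I_1,\dots,I_J$. By rescaling fixed bumps, choose smooth functions $0\le\chi_y\le1$ supported inside $I_y$, and smooth probability densities $g_y\le CJ$ with $\chi_y=1$ on $\operatorname{supp}g_y$.

The initial state is uniform. Actions are uniform and have no effect. Given the state $x$, the pair $(R,X')=(\pm1,z)$ has density $\{p(x,z)\pm B(x,z)\}/2$, where
$$p(x,z)=1+\sum_y\alpha_y\chi_y(x)\{g_y(z)-1\},$$
$$B(x,z)=V_0(x)\Big[\theta+J^{-1}\sum_y\beta_y\{g_y(z)-1\}\Big].$$
The mean reward is $\theta V_0(x)$, and $\int p(x,z)V_0(z)\,dz=0$. So $Q_\omega=\theta V_0$ for every $\gamma$ and every policy.

Call the parameters *feasible* if they are real, $|\theta|\le1/2$, $|\alpha_y-\alpha_*|\le\rho$ and $|\beta_y|\le\rho$. We choose $\alpha_*$ and $\rho$ as follows.

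- For (ii), $\alpha_*=1/4$ and $\rho$ is a small constant.
- For (iii), $\alpha_*=0$ and $\rho=c_\kappa J^{-\kappa-1}$ with $c_\kappa$ small. This gives the stated derivative bounds.

In both cases $p\ge1/2$ and $|B|\le p$. In (iii), $p\le3/2$ bounds the stationary density. In (ii), the stationary mass $m_y$ of $I_y$ satisfies $m_y\le|I_y|+m_y/2$. So $m_y\le1/J$, and the stationary density is at most $1+\max_ym_y\|g_y\|\le C$.

Omitting the actions, the trajectory density is
$$\Lambda=\prod_{t<T}\tfrac12\{p(X_t,X_{t+1})+R_tB(X_t,X_{t+1})\}.$$
It is a polynomial of degree at most $T$ in the parameters, and so is defined for complex values too.

*Step 2: a curve of parameters.* Let $r=\rho/3$ and $\zeta=e^{2\pi i/J}$. For complex $s\ne0$, set
$$d_y(s)=(1-rs\zeta^y)(1-rs^{-1}\zeta^{-y}),\qquad \alpha_y=1-(1-\alpha_*)d_y(s),$$
$$\beta_y=c_*\Big\{\frac{1-r^2}{d_y(s)}-1\Big\},\qquad\theta=J^{-1}\sum_y\beta_y .$$
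On the unit circle, $(1-r^2)/d_y(s)=\sum_{k\in\mathbb Z}r^{|k|}(s\zeta^y)^k$. Averaging over $y$ gives the rational identity
$$\theta(s)=c_*\psi(s),\qquad\psi(s)=\frac{1-r^{2J}}{1+r^{2J}-r^J(s^J+s^{-J})}-1 .$$
At $s_*=2/r$ we have $\psi(s_*)\in[-2,-1]$. Choose $c_*=1/\{2\psi(s_*)\}$, so that $1/4\le|c_*|\le1/2$. The curve then has two properties.

- For $|s|=1$, the parameters are feasible, and $\theta(s)$ takes every value in $[-r^J/4,r^J/4]$.
- For $s=s_*^{\pm1}\zeta^j$, we have $\theta=1/2$ and $1/2\le|d_y|\le4$. Hence $|\alpha_y-\alpha_*|\le5$ and $|\beta_y|\le5$.

*Step 3: the averaged law is affine in $\theta$.* Fix a trajectory and regard $\Lambda$ as a rational function of $s$. On the curve, $B(x,z)=V_0(x)J^{-1}\sum_y\beta_yg_y(z)$. So a factor of $\Lambda$ has denominator $d_y$ only at a step from $(1/2,1]$ into $\operatorname{supp}g_y$. The next step that leaves $\operatorname{supp}g_y$ contributes
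$$\tfrac12(1-\alpha_y)=\tfrac12(1-\alpha_*)d_y,$$
which cancels that denominator.

Only the last such visit can be unfinished. Away from $0$ and $\infty$, therefore, $\Lambda(s)$ has at most simple poles, located where $s^J=r^{\pm J}$. Near $0$ and $\infty$ it is $O(|s|^T+|s|^{-T})$.

Define
$$\tilde\Lambda(s)=\frac1{2J}\sum_{j=1}^J\{\Lambda(s\zeta^j)+\Lambda(s^{-1}\zeta^j)\}.$$
It is invariant under $s\mapsto\zeta s$ and $s\mapsto1/s$, so it is a rational function of $w=s^J+s^{-J}$. Since $T<J$, it is bounded at $w=\infty$. Its only possible pole is a simple one at $w=r^J+r^{-J}$. Comparison with $\psi$ gives
$$\tilde\Lambda(s)=\Lambda_0+\theta(s)\Lambda_1,\tag{9}$$
where $\Lambda_0,\Lambda_1$ are functions of the trajectory alone.

Taking $|s|=1$ shows that they are real. It also shows that, for $|\theta|\le r^J/4$, the function $\Lambda_0+\theta\Lambda_1$ is the density of a mixture of feasible types with value $\theta V_0$.

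*Step 4: extrapolation within the second group.* By (9), $\Lambda_0+\Lambda_1/2$ is an average of values of $\Lambda$ with $\theta=1/2$ and complex $\varpi=(\alpha-\alpha_*,\beta)$ satisfying $\|\varpi\|\le5$.

For each such $\varpi$, evaluate $\Lambda$ at $t\operatorname{Re}\varpi+t'\operatorname{Im}\varpi$, keeping $\theta=1/2$. This is a polynomial of degree at most $T$ in each of $t,t'$. The parameters are feasible on the grid $t,t'\in\{0,h,\dots,Th\}$ with $h=\rho/(10T)$. Interpolate from this grid to $(t,t')=(1,i)$. In each variable the Lagrange weights sum to one, and their absolute values sum to at most
$$\sum_{j=0}^T\frac{2^T}{h^Tj!\,(T-j)!}=\frac{4^T}{h^TT!}\le(40e/\rho)^T.$$
Put $H_*=(40e/\rho)^{2T}$. Taking real parts and separating signs gives
$$\Lambda_0+\tfrac12\Lambda_1=(1+H)\Gamma^+-H\Gamma^-,\qquad0\le H\le H_*,$$
where $\Gamma^\pm$ are mixtures of feasible types with value $V_0/2$.

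*Step 5: the two populations.* Let $\eta=\min\{r^J/4,\ 1/(8H_*)\}$. Since $\Lambda_0+\eta\Lambda_1=(1-2\eta)\Lambda_0+2\eta(\Lambda_0+\Lambda_1/2)$, we have
$$(\Lambda_0+\eta\Lambda_1)+(1+2\eta H)\Gamma^-=(1-2\eta)\Lambda_0+2\eta(1+H)\Gamma^++\Gamma^- .$$
Divide by the common mass $2+2\eta H$. The left side is a population with value set $\{\eta V_0,V_0/2\}$, and the right side is one with value set $\{0,V_0/2\}$. In both, the first group has share between $1/3$ and $1/2$. The two choices of $\rho$ give $\eta\ge e^{-CT}$ and $\eta\ge e^{-C_\kappa T\log(T+1)}$ respectively. ∎
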